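\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Three Agent Types Rule Out Approximate Temporal EF1 for Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider indivisible chores with additive costs that arrive in a known order and are assigned irrevocably. An allocation is $\alpha$-TEF1 if, after each arrival, it is envy-free up to one chore within a factor $\alpha$. Teh (2026) and Chen (2026) showed that no finite $\alpha$ can be guaranteed to $n\ge3$ agents. In their instances all $n$ cost functions are different, and the number of distinct costs grows with $n$. We show that three cost functions suffice, however the agents are divided among them, as long as each is used. For every $n\ge3$, our instance has $2n+3$ chores, at most eight distinct costs, and cost ratio $O(\alpha^7)$. Three is the least number of types for which the factor cannot be bounded in terms of the numbers of agents and chores: with two types and $m>n$ chores, an $(m-n)$-TEF1 allocation can be found in polynomial time. Exact TEF1, however, can fail even when only one of $n\ge3$ agents differs from the others.

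If the agents form $k\ge3$ classes of identical agents, the largest of size $\mu$, then $n+O(\mu\log k)$ chores suffice to exclude any given factor. Singleton classes give Teh's theorem. Conversely, $n+\Omega(\mu+\log n/\log\log n)$ chores are needed to exclude even exact TEF1. Finally, when the number of agents is part of the input, it is NP-hard to approximate the optimal factor within $2^{m^c}$, for every constant $c$.
\end{abstract}

\section{Introduction}

A group that shares a stream of tasks, such as repairs or night shifts, needs the workload to be fair while the work is under way. The members of a large group often fall into a few roles, and people in the same role find the same tasks burdensome. A planner may therefore face many agents but only a few different views of what the tasks cost.

The usual fairness criterion for indivisible items is \emph{envy-freeness up to one item} (EF1) \citep{Lipton,Budish,Aziz}. For chores, it says that an agent who sets aside her most costly chore finds the rest of her bundle no worse than anyone else's. \emph{Temporal EF1} (TEF1) demands this after each arrival, and $\alpha$-TEF1 allows a factor $\alpha\ge1$ in the comparison. We work in the informed model of \citet{He} and \citet{Elkind}, where the planner sees the whole sequence beforehand but cannot revise an assignment.

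TEF1 allocations of chores exist for two agents, and for any number of identical agents \citep{Elkind}. In contrast, \citet[Theorem~3.1]{Teh} proved that, for all $n\ge3$ and $\alpha\ge1$, some instance with $n+O(\log n)$ chores has no $\alpha$-TEF1 allocation. \citet{Chen} reached the same conclusion with $n-3+9\binom n3$ chores. Both start from three agents and nine chores. For larger $n$, they occupy $n-3$ agents with very costly chores and repeat the small instance at increasing scales, so that any three remaining agents meet it in some copy. This requires all $n$ agents to have different cost functions.

That method cannot handle large groups of identical agents. If three agents are identical, the planner can give the costly chores to everyone else, and these three can share the remaining chores fairly. It is thus conceivable that a large population with few types always admits a reasonable guarantee. In this paper, we show that it does not: every population with at least three types is subject to the impossibility.

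\subsection{Our Results}

\paragraph{Three types exclude every factor.}
For all $n\ge3$ and $\alpha\ge1$, Section~\ref{sec:three} gives three cost functions on $2n+3$ chores that admit no $\alpha$-TEF1 allocation, whatever positive number of agents has each function. Compared with Teh's construction, the number of types falls from $n$ to three, and the number of distinct costs from $\Theta(\log n)$ to at most eight. The ratio of the largest to the smallest cost falls from $(2\alpha)^{\Theta(\log n)}$ to $O(\alpha^7)$.

\paragraph{Two types give a bounded factor, but not exact fairness.}
Section~\ref{sec:two} computes an $(m-n)$-TEF1 allocation for any two-type instance with $m>n$ chores. Hence an impossibility result in which the number of chores is independent of $\alpha$ needs three types. For exact TEF1, two types with any multiplicities are enough to prevent existence once $n\ge3$.

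\paragraph{The number of chores.}
Section~\ref{sec:count} extends Teh's bound to any partition of the agents into $k\ge3$ classes. If the largest class has size $\mu$, then $n+O(\mu\log k)$ chores suffice. We also prove a lower bound. It shows that Teh's $O(\log n)$ term is optimal up to a factor $O(\log\log n)$, and that our bound $2n+3$ is optimal up to four chores when $n-2$ agents are identical.

\paragraph{No efficient approximation for many agents.}
\citet{Teh} gave an FPTAS for the optimal factor when $n$ is fixed, and asked about efficient approximation when $n$ is part of the input. Section~\ref{sec:hard} gives a negative answer unless P$=$NP.

Table~\ref{tab:summary} lists the results. The main text describes the constructions, and the appendix contains the complete proofs.

\begin{table}[ht]
\caption{Results for $n\ge3$ agents and $m$ chores. The agents form $k$ classes of identical agents, the largest of size $\mu$, and $\alpha^*$ is the optimal factor.}
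\label{tab:summary}
\centering\small
\begin{tabularx}{\textwidth}{@{}Xccl@{}}
\toprule
Result & $k$ & $m$ & Ref.\\
\midrule
$\alpha^*$ is unbounded, with at most eight distinct costs & $\ge3$ & $2n+3$ & Thm.~\ref{thm:three}\\
$\alpha^*\le m-n$ on every instance & $2$ & $>n$ & Thm.~\ref{thm:two}\\
$\alpha^*\ge12/11$ on some instance & $2$ & $2n+5$ & Thm.~\ref{thm:exact}\\
$\alpha^*$ is unbounded & $\ge3$ & $n+O(\mu\log k)$ & Thm.~\ref{thm:upper}\\
TEF1 exists if $s\le\mu$ or $s!\le n$ & any & $\le n+s$ & Thm.~\ref{thm:lower}\\
Approximating $\alpha^*$ is NP-hard when $n$ is not fixed & any & any & Thm.~\ref{thm:hard}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}

\paragraph{Temporal fair division.}
For goods, \citet{He} proved that TEF1 is attainable for two agents but not always for three. \citet{Elkind} established existence for chores in several restricted settings, including two types of \emph{items}, and \citet{Choi} extended that case to mixed manna. \citet{Chen} showed that proportionality up to one chore can be maintained at every prefix for arbitrary additive costs.

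\paragraph{Earlier counterexamples.}
We build on both \citet{Teh} and \citet{Chen}. The four cheapest chores of our main instance are the first four of Teh's nine-chore instance. Chen explains the three-agent obstruction as an interaction of three groups of chores, where the last group restricts who receives the middle one, and we use the same outline. Our addition is a lifting lemma that forces three agents of prescribed types to receive the cheap chores, however many other agents share those types. Sections~\ref{sec:count} and~\ref{sec:hard} reuse the costly initial chores and separated scales of both papers, and Section~\ref{sec:count} reuses Teh's random labelings.

\paragraph{Few agent types.}
Bounding the number of types is a common restriction in static fair division. For example, EFX allocations of additive goods exist for three types \citep{HV}, whereas for additive chores they can fail with two \citep{HeTao}.

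\paragraph{Fixed points.}
Our two-type algorithm iterates a monotone map to a fixed point \citep{Tarski}, a technique familiar from stable matching \citep{Fleiner}. It then names recipients in reverse order while keeping one representative item per agent, as Chen's algorithm for goods also does.

\section{Model and Preliminaries}

There are $n\ge2$ agents $N=[n]=\{1,\dots,n\}$ and $m$ chores $c_1,\dots,c_m$, where $c_t$ arrives in round $t$. Agent $i$ has a nonnegative additive cost function $d_i$. Two agents have the same \emph{type} if their cost functions coincide. An instance \emph{respects} a partition of $N$ into nonempty classes if agents in the same class have the same type.

An allocation gives each chore to one agent, and $A_i^t$ denotes the bundle of agent $i$ after round $t$. Her \emph{residual} $R_i^t$ is the cost to her of $A_i^t$ without one of its most costly chores. The residual of an empty bundle is zero.

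\begin{definition}[$\alpha$-TEF1]
For $\alpha\ge1$, an allocation is \emph{$\alpha$-TEF1} if $R_i^t\le\alpha\,d_i(A_j^t)$ for all rounds $t$ and agents $i\ne j$. It is \emph{TEF1} if this holds with $\alpha=1$. The \emph{optimal factor} $\alpha^*$ of an instance is the least $\alpha\ge1$ for which an $\alpha$-TEF1 allocation exists.
\end{definition}

Appending chores cannot decrease $\alpha^*$. If costs are positive, then in an $\alpha$-TEF1 allocation no agent holds two chores while another holds none. We also use the following condition, which \citet{Teh} and \citet{Chen} express as a comparison of exponents.

\begin{definition}[Ordinal TEF1]
An allocation is \emph{ordinally TEF1} if, whenever $|A_i^t|\ge2$ and $j\ne i$, the bundle $A_j^t$ contains a chore that costs $i$ at least as much as her second most costly chore in $A_i^t$. Equal costs are counted with multiplicity.
\end{definition}

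For either definition, it is enough to check the recipient in each round. Every other agent keeps her bundle, and the bundles she compares it with can only grow. Below, a \emph{power} of $h$ has a nonnegative integer exponent.

\begin{lemma}\label{lem:ordinal}
Let $h\ge2$ be an integer.
\begin{enumerate}
\item[(a)] Every ordinally TEF1 allocation is $\max\{1,m-n\}$-TEF1.
\item[(b)] If all costs are powers of $h$ and $h>\alpha m$, every $\alpha$-TEF1 allocation is ordinally TEF1.
\item[(c)] If each agent's costs are pairwise distinct powers of $h$, every ordinally TEF1 allocation is TEF1.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$ and $i\ne j$ with $|A_i^t|\ge2$. In (a), all bundles are nonempty, so the residual consists of at most $m-n$ chores, each costing at most $d_i(A_j^t)$. For (b) and (c), let $h^x$ be the second largest cost in $A_i^t$. If every chore of $A_j^t$ is cheaper, then $\alpha d_i(A_j^t)\le\alpha mh^{x-1}<h^x\le R_i^t$, which proves (b). In (c), distinctness gives $R_i^t\le1+h+\dots+h^x<h^{x+1}\le d_i(A_j^t)$.
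\end{proof}

\section{Unbounded Factors with Three Agent Types}
\label{sec:three}

Our main result uses one list of chores for all ways of dividing $n$ agents among three types.

\begin{theorem}\label{thm:three}
Let $n\ge3$ and $\alpha\ge1$, and let $h>2\alpha$ be an integer. Let $f_1,f_2,f_3$ be the cost functions on $2n+3$ chores in Table~\ref{tab:three}. If each of $n$ agents has one of these functions, and each function belongs to at least one agent, then no $\alpha$-TEF1 allocation exists.
\end{theorem}

\begin{table}[ht]
\caption{The three cost functions. Chores arrive from left to right.}
\label{tab:three}
\centering
\begin{tabular}{c|c|cccc|ccc|c}
\toprule
 & $n-3$ fillers & $g_1$ & $g_2$ & $g_3$ & $g_4$ & $e_1$ & $e_2$ & $e_3$ & $n-1$ final chores\\
\midrule
$f_1$ & $h^5$ & $h$ & $h^2$ & $1$ & $h^3$ & $h^4$ & $h^6$ & $h^6$ & $h^7$\\
$f_2$ & $h^5$ & $h^3$ & $h$ & $1$ & $h^2$ & $h^6$ & $h^4$ & $h^6$ & $h^7$\\
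$f_3$ & $h^5$ & $h^2$ & $1$ & $h$ & $h^3$ & $h^6$ & $h^6$ & $h^4$ & $h^7$\\
\bottomrule
\end{tabular}
\end{table}

The three functions agree on all but seven chores. They also have the same multiset of costs, so a common scaling normalizes them. Taking $h=\lfloor2\alpha\rfloor+1$ gives cost ratio $O(\alpha^7)$ for every $n$. Polynomial growth in $\alpha$ is unavoidable, since cyclic assignment is $\alpha$-TEF1 whenever the ratio is at most $\alpha$ \citep[Section~4]{Teh}.

The proof separates the chores $g_1,\dots,g_4$ from the rest. We state the separation in general form because we use it again for two types.

\begin{definition}[Seed]
An \emph{$\alpha$-seed} is a list of chores $g_1,\dots,g_\ell$, with $\ell\ge3$, and three positive cost functions $f_1,f_2,f_3$ on it, not necessarily distinct, with the following properties.
\begin{enumerate}
\item[(S1)] For all $a\in[3]$ and $1\le j\le\ell-3$, at least $j$ of $g_1,g_2,g_3$ cost less than $f_a(g_{3+j})/\alpha$ under $f_a$.
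\item[(S2)] If agents $1,2,3$ have cost functions $f_1,f_2,f_3$, every $\alpha$-TEF1 allocation of the list ends with bundles $G_1,G_2,G_3$ such that $f_a(G_a)>\alpha f_a(G_b)$ for some $a<b$.
\end{enumerate}
\end{definition}

Property (S2) says that, after the seed, the three agents cannot receive three large chores in the order $1,2,3$. The rest of the instance forces exactly this order.

Choose $h>2\alpha$, and choose $H$ larger than $\alpha f_a(\{g_1,\dots,g_\ell\})$ for all $a$. The \emph{lift} of the seed to $n\ge3$ agents extends $f_1,f_2,f_3$ to the following list:
\begin{enumerate}
\item $n-3$ \emph{fillers}, each of cost $hH$;
\item the seed;
\item three \emph{selectors} $e_1,e_2,e_3$, where $f_a(e_b)=H$ if $f_a$ and $f_b$ coincide on the seed, and $f_a(e_b)=h^2H$ otherwise;
\item $n-1$ \emph{final chores}, each of cost $h^3H$.
\end{enumerate}

\begin{lemma}[Lifting]\label{lem:lift}
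Consider the lift of an $\alpha$-seed to $n$ agents. Suppose that every agent has one of $f_1,f_2,f_3$, and that some three distinct agents have $f_1,f_2,f_3$, respectively. Then no $\alpha$-TEF1 allocation exists.
\end{lemma}

Each agent must receive exactly one filler or selector. The final chores can then be handed out only if these $n$ chores create no envy cycle. A filler is more costly than a selector of one's own type and cheaper than any other selector, and this makes every mismatched selector cause a cycle. So the selectors go to agents of the intended types. These three agents hold no filler and must share the seed, which contradicts (S2). Appendix~\ref{app:three} gives the details.

\section{Two Agent Types}
\label{sec:two}

We next ask whether three types are needed in Theorem~\ref{thm:three}. They are, although exact fairness already fails with two.

\subsection{A Bounded Factor}

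Say that a group of agents \emph{shares a ranking} if there is one ordering of the chores along which every member's costs are nondecreasing. Agents of the same type share a ranking.

\begin{theorem}\label{thm:two}
Suppose that the agents are divided into at most two groups, each of which shares a ranking. Then an ordinally TEF1 allocation can be computed in polynomial time. In particular, $\alpha^*\le\max\{1,m-n\}$.

Moreover, if $m\ge n$ and an order of the agents is prescribed, the allocation can be chosen so that, whenever $i$ precedes $j$, the bundle $A_j^m$ contains a chore that costs $i$ at least as much as every chore in $A_i^m$.
\end{theorem}

The algorithm keeps a pool of $n$ chores, which will be the most costly chores of the $n$ bundles. When a new chore enters the pool, one of the two groups removes the chore it finds cheapest. We would like to give both chores to the same agent. This works if the group that makes room for the new chore is also the group that later removes it. That requirement is circular, but with two groups it is monotone: if one group makes room more often, it also ends up with more of the chores. A consistent choice can therefore be found by iteration. Appendix~\ref{app:two} gives the proof.

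\subsection{Failure of Exact Fairness}

The guarantee cannot be strengthened to exact TEF1, even if all agents but one are identical.

\begin{theorem}\label{thm:exact}
For every partition of $n\ge3$ agents into two classes, some instance with $2n+5$ chores and positive integer costs respects the partition and has $\alpha^*\ge12/11$.
\end{theorem}

The proof applies Lemma~\ref{lem:lift} to a six-chore seed with $f_1=f_3$. Combining our theorems with the existence of TEF1 allocations for identical agents \citep{Elkind} gives three regimes that depend only on the number of classes.

\begin{corollary}
Fix a partition of $n\ge3$ agents into $k$ classes, and let $m\ge2n+5$. The supremum of $\alpha^*$ over all $m$-chore instances respecting the partition equals $1$ if $k=1$, lies in $[12/11,\,m-n]$ if $k=2$, and is infinite if $k\ge3$.
\end{corollary}

\section{The Number of Chores}
\label{sec:count}

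Theorem~\ref{thm:three} uses $n+3$ more chores than there are agents. Fewer are enough when the classes are small.

\begin{theorem}\label{thm:upper}
Fix a partition of the $n$ agents into $k\ge3$ classes, the largest of size $\mu$. There is an integer $m_0=n+O(\mu\log k)$ such that, for all $\alpha\ge1$ and $m\ge m_0$, some $m$-chore instance respecting the partition has no $\alpha$-TEF1 allocation. Its costs are positive, and all agents have the same multiset of costs.
\end{theorem}

For singleton classes this is Theorem~3.1 of \citet{Teh}, including the value $m_0=9$ for three agents. The proof leaves up to $2\mu+1$ agents unoccupied, enough to include three classes, and applies Theorem~\ref{thm:three} to them. Here it matters that Table~\ref{tab:three} works without knowing how many agents have each type.

Both the class size and the number of agents force the surplus $m-n$ to grow.

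\begin{theorem}\label{thm:lower}
Let $s\ge1$. If $n\ge s!$, or if some $s$ agents have the same type, then every instance with at most $n+s$ chores has a TEF1 allocation.
\end{theorem}

The idea is to form the bundles first and choose their owners afterwards, from a set of agents who agreed at each step on which bundle was cheapest. Appendix~\ref{app:count} proves both theorems.

Consequently, every instance without a TEF1 allocation has $m-n>\mu$ and $m-n=\Omega(\log n/\log\log n)$. For bounded $\mu$, the surplus in Theorem~\ref{thm:upper} is optimal up to a factor $O(\log\log n)$. With three types, $\mu\ge n/3$, so a linear surplus is necessary. For class sizes $(n-2,1,1)$, at least $2n-1$ chores are necessary, and $2n+3$ suffice.

\section{Hardness of Approximating the Optimal Factor}
\label{sec:hard}

Table~\ref{tab:three} can serve as a test. A set of agents fails it if all three types are present and, by Theorem~\ref{thm:two}, passes it in the ordinal sense otherwise. With one test for each edge of a graph, the unoccupied agents pass all tests exactly when they form an independent set.

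\begin{theorem}\label{thm:hard}
Fix a positive integer $c$. When the number of agents is part of the input and costs are positive integers written in binary, it is NP-hard to distinguish instances with $\alpha^*=1$ from instances with $\alpha^*>2^{m^c}$.
\end{theorem}

Thus, unless P$=$NP, no polynomial-time algorithm finds a $2^{m^c}$-TEF1 allocation, even under the promise that an exact TEF1 allocation exists. Appendix~\ref{app:hard} gives the reduction.

\section{Conclusion}

Three agent types, in any proportions, rule out every multiplicative relaxation of TEF1 for chores with a fixed number of chores and at most eight distinct costs. With two types the optimal factor is at most $\max\{1,m-n\}$, although it can exceed $1$.

Two gaps remain. We do not know whether two types admit a factor independent of $m$. For unrestricted agents, the least surplus $m-n$ of a counterexample lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and its exact order is open.

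\begin{thebibliography}{99}
\bibitem[Aziz et al.(2022)]{Aziz} H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.
\bibitem[Budish(2011)]{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.
\bibitem[Chen(2026)]{Chen} T.~Chen. Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782, 2026.
\bibitem[Choi et al.(2026)]{Choi} K.-W.~Choi, M.~Li, and N.~Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033, 2026.
\bibitem[Elkind et al.(2025)]{Elkind} E.~Elkind, A.~Lam, M.~Latifian, T.~Y.~Neoh, and N.~Teh. Temporal fair division of indivisible items. In \emph{AAMAS}, 2025. arXiv:2410.14593.
\bibitem[Fleiner(2003)]{Fleiner} T.~Fleiner. A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research}, 28(1), 2003.
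\bibitem[Garey and Johnson(1979)]{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem[He et al.(2019)]{He} J.~He, A.~D.~Procaccia, A.~Psomas, and D.~Zeng. Achieving a fairer future by changing the past. In \emph{IJCAI}, 2019.
\bibitem[He and Tao(2026)]{HeTao} W.~He and B.~Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.
\bibitem[HV et al.(2025)]{HV} V.~P.~HV, P.~Ghosal, P.~Nimbhorkar, and N.~Varma. EFX exists for three types of agents. In \emph{EC}, 2025.
\bibitem[Lipton et al.(2004)]{Lipton} R.~J.~Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem[Tarski(1955)]{Tarski} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2), 1955.
\bibitem[Teh(2026)]{Teh} N.~Teh. Closing gaps in temporal fair division for chores. arXiv:2611.25892, 2026.
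\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:three}}
\label{app:three}

\subsection{Proof of Lemma~\ref{lem:lift}}

Suppose that an $\alpha$-TEF1 allocation exists. Call the fillers and selectors \emph{heavy}. There are $n$ heavy chores, and each costs each agent $H$, $hH$, or $h^2H$.

\paragraph{Every agent receives one heavy chore.}
Otherwise, just after $e_3$ arrives, one agent has two heavy chores and another has none. The first has residual at least $H$ and values the bundle of the second below $H/\alpha$, a contradiction. Write $y_j$ for the heavy chore of agent $j$. Before the final chores arrive, every agent $i$ values the bundle of $j$ below $2d_i(y_j)$.

\paragraph{The final chores order the agents.}
Some agent receives no final chore, and everyone values her bundle below $2h^2H<h^3H/\alpha$. Hence nobody receives two final chores. Order the agents by the arrival of their final chores, placing last the one agent who receives none.

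Let $i$ precede $j$. When $i$ receives her final chore, her residual is at least $d_i(y_i)$, and $j$ has no final chore yet. Thus $d_i(y_i)<2\alpha d_i(y_j)<h\,d_i(y_j)$. Distinct heavy costs differ by a factor of at least $h$, so
\begin{equation}\label{eq:order}
d_i(y_i)\le d_i(y_j)\qquad\text{whenever $i$ precedes $j$.}
\end{equation}

\paragraph{Each selector goes to an agent of its type.}
Call an agent $i$ \emph{misplaced} if $d_i(y_i)=h^2H$. Suppose that there is one, and let $i$ be the last in the order. Then $y_i=e_a$ for some $a$ with $d_i\ne f_a$.

By the hypothesis on the agents, there are at least as many agents with function $f_a$ as selectors that cost $H$ under $f_a$. One of those selectors is held by $i$. So some agent $j$ with function $f_a$ has $d_j(y_j)>H=d_j(y_i)$. By \eqref{eq:order}, $j$ comes after $i$. Applying \eqref{eq:order} again gives $d_i(y_j)\ge h^2H$, so $y_j$ is a selector. Since $d_j(y_j)>H$, agent $j$ is misplaced, contrary to the choice of $i$.

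Hence the recipient of $e_a$ has function $f_a$ for each $a\in[3]$. Rename her agent $a$. Every other agent holds a filler.

\paragraph{The seed goes to agents $1,2,3$.}
Suppose that $g$ is the first seed chore given to some other agent $i$. Her residual becomes $d_i(g)>0$, so each of agents $1,2,3$ already holds a seed chore. Therefore $g=g_{3+j}$ for some $j\ge1$. By positivity, $g_1,g_2,g_3$ went to these three agents, one each. At most $j-1$ of them have received a further chore. By (S1), one of them holds only a chore that costs $i$ less than $d_i(g)/\alpha$, a contradiction.

\paragraph{The contradiction.}
Agents $1,2,3$ start the seed with empty bundles, so they share it in an $\alpha$-TEF1 allocation. By (S2), their seed bundles satisfy $f_a(G_a)>\alpha f_a(G_b)$ for some $a<b$. When agent $a$ receives $e_a$, her residual is $f_a(G_a)$, while agent $b$ still holds exactly $G_b$. This violates $\alpha$-TEF1. \qed

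\subsection{Proof of Theorem~\ref{thm:three}}

Table~\ref{tab:three} is the lift of its columns $g_1,\dots,g_4$ with $H=h^4$. This choice is valid because $\alpha(1+h+h^2+h^3)<2\alpha h^3<h^4$. By Lemma~\ref{lem:lift}, it remains to show that these columns form an $\alpha$-seed. Property (S1) holds because, in each row, one of $g_1,g_2,g_3$ costs $1$ and $g_4$ costs at least $h^2$.

For (S2), the first three chores must go to distinct agents. The recipient of $g_4$ must hold the chore that costs her $1$. Otherwise her residual would be at least $h$ while another bundle costs her $1$. This leaves the following cases.
\[
\begin{array}{ccc|ccc}
G_1&G_2&G_3&(a,b)&f_a(G_a)&f_a(G_b)\\\hline
\{g_3,g_4\}&\{g_1\}&\{g_2\}&(1,2)&1+h^3&h\\
\{g_3,g_4\}&\{g_2\}&\{g_1\}&(1,3)&1+h^3&h\\
\{g_1\}&\{g_3,g_4\}&\{g_2\}&(2,3)&1+h^2&h\\
\{g_2\}&\{g_3,g_4\}&\{g_1\}&(1,3)&h^2&h\\
\{g_1\}&\{g_3\}&\{g_2,g_4\}&(1,2)&h&1\\
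\{g_3\}&\{g_1\}&\{g_2,g_4\}&(2,3)&h^3&h+h^2
\end{array}
\]
In every row, $f_a(G_a)/f_a(G_b)\ge h/2>\alpha$. \qed

\section{Omitted Proofs from Section~\ref{sec:two}}
\label{app:two}

\subsection{Proof of Theorem~\ref{thm:two}}

If $m<n$, give the chores to distinct agents. Otherwise, number the agents in the prescribed order and call the groups $P$ and $Q$. If there is only one group, split it into two nonempty parts. Let $\rho_P$ and $\rho_Q$ be the shared rankings, viewed as bijections from the chores to $[m]$, with cheaper chores receiving lower ranks. They can be found by sorting the chores by their total cost to each group.

\paragraph{The run of a set.}
Let $L=\{c_{n+1},\dots,c_m\}$ and $X\subseteq L$. The \emph{run} of $X$ maintains thresholds $p$ and $q$, both initially zero. At any moment, the \emph{pool} consists of the arrived chores $c$ with
\[
\rho_P(c)>p\quad\text{and}\quad\rho_Q(c)>q.
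\]
A \emph{$P$-step} raises $p$ to the least value of $\rho_P$ in the pool, which removes exactly one chore. A \emph{$Q$-step} does the same with $q$ and $\rho_Q$. The run starts after $c_1,\dots,c_n$ have arrived and has two kinds of stages.
\begin{enumerate}
\item \emph{Arrival stages} $t=n+1,\dots,m$. Chore $c_t$ arrives. If it does not enter the pool, no step is made. If it does, make a $P$-step when $c_t\in X$ and a $Q$-step when $c_t\notin X$.
\item \emph{Closing stages} $i=1,\dots,n$. Make a $P$-step if $i\in P$ and a $Q$-step if $i\in Q$.
\end{enumerate}
Whatever $X$ is, the pool has $n$ chores after each arrival stage and $n-i$ chores after closing stage $i$.

A chore $c$ \emph{expires} in the first stage at whose end it has arrived but is not in the pool. Exactly one chore expires in each stage. Mark $c$ with $P$ if $\rho_P(c)\le p$ at the end of that stage. Otherwise $\rho_Q(c)\le q$, and we mark it with $Q$. A chore removed by a $P$-step is marked $P$, and one removed by a $Q$-step is marked $Q$. Let $\Phi(X)$ be the set of chores in $L$ marked $P$.

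\paragraph{The map $\Phi$ is monotone.}
Let $X'\subseteq X$, and write $p',q'$ for the thresholds in the run of $X'$. We claim that
\begin{equation}\label{eq:thresholds}
p\ge p'\quad\text{and}\quad q\le q'\qquad\text{after every stage.}
\end{equation}
Both inequalities hold initially. Consider the first stage after which one fails.

Suppose that $p<p'$. Then the run of $X'$ made a $P$-step in this stage, so the run of $X$ made a $P$-step or no step. Neither $q$ nor $q'$ changed, and $q\le q'$ still holds. The pool of $X$ therefore contains the pool of $X'$. It also contains the chore $c$ just removed in the run of $X'$, since $\rho_P(c)=p'>p$ and $\rho_Q(c)>q'\ge q$. This is impossible, because the pools have equal size.

Suppose instead that $q>q'$. Then the run of $X$ made a $Q$-step, so the run of $X'$ made a $Q$-step or no step, and $p\ge p'$ still holds. By the same reasoning, the pool of $X'$ strictly contains the pool of $X$, which is again impossible. This proves \eqref{eq:thresholds}.

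Now let $c\in\Phi(X')$ expire in stage $\sigma$ of the run of $X'$. After stage $\sigma$ we have $\rho_P(c)\le p'\le p$. After every earlier stage by which $c$ has arrived, we have $\rho_Q(c)>q'\ge q$. So in the run of $X$, the chore $c$ expires no later than stage $\sigma$ and is marked $P$. Hence $\Phi(X')\subseteq\Phi(X)$.

The sequence $\varnothing,\Phi(\varnothing),\Phi(\Phi(\varnothing)),\dots$ is therefore nondecreasing. Within $m-n+1$ runs we obtain a set $X$ with $\Phi(X)=X$. Fix its run.

\paragraph{The allocation.}
Go through the stages in reverse, assigning the chore that expires in each. The chore that expires in closing stage $i$ goes to agent $i$. In arrival stage $t$ there are two cases.
\begin{itemize}
\item If $c_t$ itself expires, give it to any agent in the group named by its mark. The pool is unchanged by this stage.
\item Otherwise, $c_t$ replaces an older chore $c$ in the pool. Since $c_t$ expires later, it already has an owner. Give $c$ to that owner.
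\end{itemize}
In the second case, $c$ is marked $P$ exactly when $c_t\in X$. As $X=\Phi(X)$, the chores $c$ and $c_t$ have the same mark. Reverse induction now gives two facts. Every chore belongs to an agent in the group named by its mark. Also, after every round $t\ge n$, the pool contains exactly one chore of each agent.

\paragraph{Fairness.}
By the second fact, the first $n$ chores go to distinct agents. Consider a round $t\ge n$ and an agent $i\in P$; the case $i\in Q$ is symmetric. Each chore of $A_i^t$ outside the pool has expired with mark $P$, so its rank under $\rho_P$ is at most $p$. Every agent holds a pool chore, whose rank exceeds $p$. Hence the allocation is ordinally TEF1, and Lemma~\ref{lem:ordinal}(a) bounds its factor.

Finally, the pool chore of $i$ after round $m$ has the highest rank in her bundle. In closing stage $i$, it has the lowest rank in a pool that still contains a chore of every agent $j>i$. This proves the last assertion of the theorem. \qed

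\subsection{Proof of Theorem~\ref{thm:exact}}

We show that the following is an $\alpha$-seed for every $1\le\alpha<12/11$.
\[
\begin{array}{c|rrrrrr}
&g_1&g_2&g_3&g_4&g_5&g_6\\\hline
f_1=f_3&1&4&5&11&8&6\\
f_2&2&2&1&5&7&3
\end{array}
\]
Call $g_1,g_2,g_3$ \emph{early} and the other chores \emph{late}. In both rows, every late chore costs more than $\alpha$ times every early chore. This gives (S1).

For (S2), take an $\alpha$-TEF1 allocation. The early chores go to distinct agents. So do the late ones, since an agent with two would violate her inequality toward an agent with none. When an agent receives her late chore, her residual is the cost of her early chore, and each agent still waiting holds only an early chore.

It follows that if agent $1$ or $3$ holds an early chore $g_a$, she must wait for the holders of all $g_b$ with $b<a$. If agent $2$ held $g_1$ or $g_2$, she would have to wait for the holder of $g_3$, who would have to wait for her. Hence agent $2$ holds $g_3$, and the holder of $g_1$ is served before the holder of $g_2$. Three partitions remain. The costs below follow the order in which the bundles are listed.
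\[
\begin{array}{c|cc|c|c}
G_2&\multicolumn{2}{c|}{\text{other bundles}}&\text{costs under }f_1&\text{costs under }f_2\\\hline
\{g_3,g_4\}&\{g_1,g_5\}&\{g_2,g_6\}&16,\ 9,\ 10&6,\ 9,\ 5\\
\{g_3,g_5\}&\{g_1,g_4\}&\{g_2,g_6\}&13,\ 12,\ 10&8,\ 7,\ 5\\
\{g_3,g_6\}&\{g_1,g_4\}&\{g_2,g_5\}&11,\ 12,\ 12&4,\ 7,\ 9
\end{array}
\]
In each row, the cheapest bundle under $f_1$ is cheaper than the other two by a factor of at least $12/11$. If this bundle is not $G_1$, the inequality in (S2) holds with $a=1$. This covers the third row. If it is $G_1$, then $f_2(G_2)/f_2(G_3)$ equals $6/5$ in the first row and $8/7$ in the second, so the inequality holds with $(a,b)=(2,3)$.

Lift the seed with $h=3$ and $H=39$, which are valid for all $\alpha<12/11$. One class has at least two agents. Give it $f_1$, and give the other class $f_2$. The instance has $2n+5$ chores, and Lemma~\ref{lem:lift} shows that $\alpha^*\ge12/11$. \qed

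\section{Omitted Proofs from Section~\ref{sec:count}}
\label{app:count}

\subsection{Combining Blocks}

Let $3\le r\le n$, and let $\lambda_1,\dots,\lambda_w\colon N\to[3]$ be labelings, with $w\ge1$. Put $m_0=n-r+w(2r+3)$ and choose an integer $h>2m_0$. The \emph{block instance} has $m_0$ chores. It begins with $n-r$ \emph{anchors}, each of cost $h^{8w}$ to everyone, and continues with $w$ blocks. Block $b$ is the list of Table~\ref{tab:three} for $r$ agents, on which agent $i$ has costs $h^{8(b-1)}f_{\lambda_b(i)}$. Every chore of a block is more costly than all chores of earlier blocks and cheaper than an anchor.

\begin{lemma}\label{lem:blocks}
Suppose that, for every set $S$ of $r$ agents, some $\lambda_b$ takes all three values on $S$. Then the block instance has no ordinally TEF1 allocation.
\end{lemma}

\begin{proof}
Suppose that it has one. The anchors go to distinct agents. Let $S$ be the other $r$ agents.

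For any agent and any block chore $c$, at most $r-1$ earlier block chores cost her at least as much as $c$. Indeed, such chores lie in the same block as $c$. If $c$ is a filler, they are fillers. If $c$ is a seed chore, they are the $r-3$ fillers and at most two seed chores. If $c$ is a selector, they are among the fillers and the other two selectors. If $c$ is a final chore, they are among the other $r-2$ final chores.

Suppose that $c$ is the first block chore given to an agent $i\notin S$. It is her second most costly chore. By the preceding count, some agent of $S$ holds no chore that costs $i$ at least as much, a contradiction. Hence all block chores go to $S$.

Choose a block in which $S$ has all three labels. While this block arrives, an agent holding two of its chores has her two most costly chores in the block. Any chore at least as costly in another bundle of $S$ also lies in the block. So the restriction of the allocation to this block is ordinally TEF1 for $S$. By Lemma~\ref{lem:ordinal}(a), it is $m_0$-TEF1. Since $h>2m_0$, this contradicts Theorem~\ref{thm:three}.
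\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $r=\min\{n,2\mu+1\}$, so that any $r$ agents meet at least three classes. Let $w=1+\lfloor\log_{9/7}\binom k3\rfloor$. Following \citet{Teh}, choose $w$ labelings at random, here by giving each class an independent uniform label in each labeling. Three given classes receive distinct labels in one labeling with probability $2/9$. The probability that some three classes never do is at most $\binom k3(7/9)^w<1$. Hence there are labelings that are constant on classes and satisfy the hypothesis of Lemma~\ref{lem:blocks}.

We have $m_0=n-r+w(2r+3)=n+O(\mu\log k)$. Given $\alpha$, take $h>2\alpha m_0$. By Lemmas~\ref{lem:ordinal}(b) and~\ref{lem:blocks}, the block instance has no $\alpha$-TEF1 allocation. It respects the partition, and all agents have the same multiset of costs. For $m>m_0$, append chores that cost everyone $1$. \qed

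\subsection{Proof of Theorem~\ref{thm:lower}}

By appending chores, we may assume that $m=n+s$. Start with $n$ unowned bundles $\{c_1\},\dots,\{c_n\}$. Let $V=N$ if $n\ge s!$, and otherwise let $V$ consist of $s$ agents of the same type. For $t=1,\dots,s$, every agent in $V$ names her cheapest current bundle, breaking ties by index.
\begin{itemize}
\item If at least $s-t+1$ different bundles are named, select $s-t+1$ of them. Reserve each for an agent who named it, add one of the remaining $s-t+1$ chores to each, and stop.
\item Otherwise, add $c_{n+t}$ to a most frequently named bundle, and keep in $V$ only the agents who named it.
\end{itemize}
The set $V$ stays nonempty, so the process stops by step $s$. A step of the second kind divides $|V|$ by at most $s-t$. If $n\ge s!$, we therefore always have $|V|\ge n/(s-1)!\ge s$. If the agents in $V$ are identical, $V$ never shrinks.

At most $s$ bundles end with more than one chore. Give the reserved bundles to their agents, the other such bundles to distinct further members of the final set $V$, and the remaining singletons to the remaining agents.

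The first $n$ chores go to distinct agents. Just before any later chore arrives, its recipient finds her own bundle cheapest. For a chore added in a step of the second kind, this holds because every member of the final set $V$ named that bundle. For a chore added in the last step, it holds because the recipient named her bundle and only other bundles have grown since. Her new residual is at most the cost of her previous bundle, so the allocation is TEF1. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

We reduce from \textsc{Independent Set}, the NP-complete problem of deciding whether a graph has $r$ pairwise nonadjacent vertices \citep{GJ}. We may assume that the graph has vertex set $N=[n]$, that it has $w\ge1$ edges, and that $3\le r\le n$.

\paragraph{The construction.}
For the $b$th edge $\{u,v\}$, let $\lambda_b(u)=1$ and $\lambda_b(v)=2$, and give every other vertex label $3$. Since $r\ge3$, the labeling $\lambda_b$ takes all three values on an $r$-set exactly when that set contains both $u$ and $v$. Put $m=n-r+w(2r+3)$, $\alpha=2^{m^c}$, and $h=2\alpha m+1$. Let $I$ be the resulting block instance.

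Form an instance $I'$ with the same arrival order as follows. Each agent sorts the chores by nondecreasing cost in $I$, breaking ties by arrival order, and assigns cost $h^j$ to the $j$th chore. All numbers have polynomially many bits.

\paragraph{Without an independent set, $\alpha^*>\alpha$.}
An $\alpha$-TEF1 allocation of $I'$ would be ordinally TEF1 in $I'$, by Lemma~\ref{lem:ordinal}(b). It would then be ordinally TEF1 in $I$, because the rankings of $I'$ only break ties in $I$. If every $r$-set contains an edge, Lemma~\ref{lem:blocks} rules this out.

\paragraph{With an independent set, $\alpha^*=1$.}
Let $S$ be an independent set of size $r$, and give one anchor to each agent outside $S$. In each block, the agents of $S$ have at most two labels, and agents with the same label share a ranking of that block in $I'$. Allocate the blocks among $S$ using Theorem~\ref{thm:two}, working from the last block to the first. The first $r$ chores of each block go to distinct agents. For each block except the last, prescribe the order in which the agents receive the first $r$ chores of the next block.

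We check the ordinal condition for the recipient $i$ of a block chore. It holds toward agents outside $S$, since anchors are more costly than all block chores. If $i$ now has at least two chores of the current block, it holds toward $S$ by the guarantee for that block. If she has only one chore in total, there is nothing to check.

In the remaining case, her second most costly chore is her most costly chore from the previous block. Any other agent $j\in S$ either already holds a chore of the current block or follows $i$ in the order prescribed for the previous block. In both cases, $j$ holds a chore that costs $i$ at least as much.

The allocation is therefore ordinally TEF1 in $I'$, and it is TEF1 by Lemma~\ref{lem:ordinal}(c). \qed

\end{document}
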